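# TiltLin: Opportunistic Learning When the Load Depends on the Context

Claude

*Autonomous unpublished manuscript*

## Abstract

In an opportunistic contextual bandit, the regret of each slot is multiplied by a load that the learner sees before acting. Existing guarantees for linear payoffs assume i.i.d. loads. We ask what can be achieved when the law of the load depends on the context and on the past in an unknown way. We determine the minimax regret, up to logarithmic factors, for every dimension $d$, number of arms $K$, gap $\Delta$, horizon $T$ and sequence of conditional load laws. The answer is an explicit functional of the Lorenz curves of these laws. One deterministic algorithm, TiltLin, attains it without knowing the laws, up to an additive $\tilde O(1/\Delta)$ that we prove unavoidable. The benefit of opportunism can be polynomial. For fixed $K$ and $\Delta$, the optimal regret is of order $\min\{d,\sqrt T\}$ for constant loads and $\min\{\sqrt d,T^{1/3}\}$ for uniform loads, and it is polylogarithmic when free slots arrive unpredictably.

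## 1 Introduction

A learner whose mistakes cost more at some times than at others can try to schedule its experiments accordingly. Guo, Wang and Liu [2019] formalized this for linear contextual bandits, weighting the regret of slot $t$ by an observed variation factor $L_t$, which we call the *load*. Their algorithm AdaLinUCB is optimistic at low load and greedy at high load. Its analysis assumes i.i.d. loads and a single context vector that is optimal in every slot. Both of their applications also raise a question that these assumptions exclude.

**Motivating scenario 1: the load is an attribute of the user.** If the load is purchasing power, it is correlated with the user's features. Experiments on low-value users may then say nothing about high-value users.

**Motivating scenario 2: the load is partly predictable.** A downtown cell is usually busy and occasionally quiet, while a rural cell is almost always quiet. A quiet moment downtown is a rare opportunity. The same load in the rural cell is ordinary, and a good configuration matters less there. A threshold on $L_t$ treats the two alike.

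**Context-Dependent Loads.** We let contexts and loads form an arbitrary exogenous process. Given the past and the current context, $L_t$ has some law $F_t$. The learner sees one draw from $F_t$, and the law may change completely in the next slot. What is the best possible regret in terms of $F_1,\dots,F_T$, and can it be reached without knowing them?

**Contributions.** We define a quantity $\mathcal V$ from $d,K,\Delta$ and the laws $F_t$. Every policy has worst-case regret $\Omega(\mathcal V)$, even if it knows the laws. TiltLin has regret $\tilde O(\mathcal V+1/\Delta)$ without knowing them, and the second term cannot be removed. For fixed $K$ and $\Delta$, this gives the following rates up to logarithms.

| Load, given the context and the past | Minimax regret |
|---|---|
| predictable, equal to 0 in half of the slots and 1 in the rest | $\min\{d,\sqrt T\}$ |
| uniform on $[0,1]$ | $\min\{\sqrt d,\,T^{1/3}\}$ |
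| distribution function $v^\gamma$ on $[0,1]$ | $\min\{d^{\gamma/(1+\gamma)},\,T^{\gamma/(1+2\gamma)}\}$ |
| 0 or 1 with equal probability | $1$ |

The first and last rows have the same frequency of free slots. In the last row AdaLinUCB can still have regret $\Omega(\min\{d,T\})$. Our results are statistical, and we do not give an efficient implementation of TiltLin.

## 2 Related Work

Opportunistic bandits were introduced by Wu et al. [2018] and extended to linear payoffs by Guo et al. [2019], which is the closest earlier work. Hou et al. [2026] study an initial phase of free exploration in multi-armed bandits. We know of no earlier characterization of the minimax regret for context-dependent loads, or of how the load law changes the dependence on dimension.

Constant loads serve only as a baseline here. For them, Abe and Long [1999] and Foster and Rakhlin [2020] give dimension-free bounds. Foster et al. [2021b] show that a gap alone does not give logarithmic regret in rich classes. Our lower bound builds on their construction, which hides a good arm among many contexts and also appears in apple tasting [Helmbold et al., 2000]. Jin [2026] treats arm sets that react to the learner, which we do not.

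TiltLin uses several known ideas.

- Its layers are those of SupLinRel and SupLinUCB [Auer, 2002; Chu et al., 2011].
- It raises the weight of hypotheses under which the learner is losing reward. This comes from feel-good Thompson sampling [Zhang, 2022] and, in a closer form, from deterministic apple tasting [Chase and Mehalel, 2024].
- It trades regret against information at a fixed price, as in Foster et al. [2021a] and Neu et al. [2024].
- It predicts by finding a root, as in defensive forecasting [Vovk et al., 2005].
- Its analysis uses a Gaussian comparator [Langford and Shawe-Taylor, 2002].

The new step in the upper bound is to tilt the weights by the realized load in such a way that one index rule competes with every quantile rule of the unknown law $F_t$.

## 3 System Model

We write $\|x\|_A=\sqrt{x^\top Ax}$ and $(v)_+=\max\{v,0\}$. The mean of a function $f$ under a distribution $\pi$ is $\pi[f]$. Throughout, $d,K,T\ge2$ and $0<\Delta\le1/4$.

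In slot $t\le T$ the learner sees a nonempty set $\mathcal D_t\subset\mathbb R^d$ of at most $K$ arms and a load $L_t\in[0,1]$. It pulls $x_t\in\mathcal D_t$ and observes the nominal reward $r_t=\mu(x_t)+\eta_t$. Here $\mu(x)=\langle x,\theta_\star\rangle$, and $\theta_\star$ is unknown. The regret in actual reward is

$$\tilde R(T)=\sum_{t=1}^T L_tR_t,\qquad R_t=\max_{x\in\mathcal D_t}\mu(x)-\mu(x_t).$$

Let $F_t$ be the conditional law of $L_t$ given $\mathcal D_1,L_1,\dots,\mathcal D_{t-1},L_{t-1},\mathcal D_t$, and let $\bar L_t$ be its mean. Its *generalized Lorenz curve* [Shorrocks, 1983] is

$$G_t(q)=\int_0^qF_t^{-1}(v)\,dv,\qquad 0\le q\le1 .$$

This is the expected load paid by a learner that explores on the cheapest fraction $q$ of outcomes.

## 4 The TiltLin Algorithm

The inputs are $d,K,T,\Delta$ and a confidence level $\delta\in(0,1)$. Put

$$\ell=4\log\frac{KT}{\Delta\delta},\qquad \alpha=1+\sqrt{2\ell},\qquad \kappa=\frac1{2^{10}\ell}.$$

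The set of *scales* is $\mathcal G=\{\Delta,2\Delta,4\Delta,\dots\}\cap[\Delta,1/4]$. We use the ramp $\psi(v)=\operatorname{sign}(v)\min\{1,(|v|-2)_+\}$. Ties are broken by a fixed rule.

**Algorithm 1 (TiltLin).** Let $w_i=2^{1-i}$. For each layer $i\ge0$ with $w_i\ge\Delta$, initialize $A_i=I_d$, $b_i=0$ and a separate copy of Algorithm 2. In slot $t$:

1. Set $\mathcal A=\mathcal D_t$, $J=[-1,1]$ and $i=0$.
2. While $w_i\ge\Delta$ and $\alpha\|x\|_{A_i^{-1}}\le w_i/8$ for all $x\in\mathcal A$:
   - let $\hat\mu(x)=x^\top A_i^{-1}b_i$ and $\hat\mu^*=\max_{\mathcal A}\hat\mu$;
   - remove from $\mathcal A$ the arms with $\hat\mu(x)<\hat\mu^*-w_i/4$;
   - set $J=[\hat\mu^*-3w_i/8,\ \hat\mu^*+w_i/8]$, with both endpoints clipped to $[-1,1]$;
   - increase $i$ by one.
3. If $w_i<\Delta$, pull any arm of $\mathcal A$ and update nothing.
4. Otherwise let $x^\dagger$ maximize $\|x\|_{A_i^{-1}}$ over $\mathcal A$, and pass $(\mathcal A,J,x^\dagger)$ to copy $i$. If the copy chooses to *probe*, add $x^\dagger x^{\dagger\top}$ to $A_i$ and $r_tx^\dagger$ to $b_i$.

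**Algorithm 2 (one layer, with $w=w_i$).** Initialize a price $\lambda=2/\Delta$, a counter $X=0$ and scores $s_g(\theta)\equiv0$ for $g\in\mathcal G$. Let $\pi_g$ be the distribution on $\mathbb R^d$ with density proportional to $e^{s_g}$ relative to $N(0,\sigma_g^2I_d)$, where $\sigma_g^2=g^2/(512\ell)$. On receiving $(\mathcal A,J,x^\dagger)$:

1. Let $f(\theta,x)$ be $\langle\theta,x\rangle$ clipped to $J$. For each $x\in\mathcal A$, let $m(x)$ be the smallest point of $J$ such that
$$\sum_{g\in\mathcal G}g^3\,\pi_g[u_g(\cdot,x)]=0,\quad\text{where}\quad u_g(\theta,x)=\psi\Big(\frac{f(\theta,x)-m(x)}{g/16}\Big).\tag{1}$$
2. Put $h(x)=\max_{\mathcal A}m-m(x)$ and
$$z_g(\theta)=\max\{|u_g(\theta,x)|:x\in\mathcal A,\ h(x)\le16g\}.$$
3. An *ordinary pull* of $x\in\mathcal A$ has bonus $B=\frac{\kappa\lambda}{64}\sum_gg^4\pi_g[|u_g(\cdot,x)|]$. A *probe* pulls $x^\dagger$ and has bonus $B=\lambda w^2/(4d)$. Take the option that maximizes
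$$3L_t\,m(x)+B.\tag{2}$$
Call its bonus $B_t$, and define the charge $U_t=L_t\big(h(x_t)+2\sum_gg\,\pi_g[z_g]\big)$.
4. For each $g$, add to $s_g(\theta)$ the quantity
$$\frac{L_tz_g(\theta)}{\lambda g}+\mathbb 1\{\text{ordinary}\}\,\kappa g\Big(u_g(\theta,x_t)\big(r_t-m(x_t)\big)-\frac g{32}|u_g(\theta,x_t)|\Big).\tag{3}$$
5. Add $U_t-B_t$ to $X$. If $X>2\lambda\ell$, double $\lambda$ and reset $X$ and all scores to zero.

A root in (1) exists because the sum is continuous in $m(x)$, nonnegative at the left end of $J$ and nonpositive at the right end.

The value $z_g(\theta)$ records whether $\theta$ disputes the prediction $m$ on a competitive arm. By the first term of (3), a disputing hypothesis gains weight in proportion to the load that passes. The bonus for testing it therefore grows until a slot arrives that is cheap enough for (2) to select the test. In this way past loads raise the value of information, while the current load sets its cost.

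## 5 Performance Analysis

We make four assumptions.

i. Each reward is drawn afresh from a law that depends only on the pulled vector. The noise has mean zero and satisfies $\mathbb E e^{v\eta}\le e^{v^2/2}$ for all $v\in\mathbb R$.

ii. $\|\theta_\star\|_2\le1$, and $\|x\|_2\le1$ for every arm.

iii. In every slot, each arm is either optimal or at least $\Delta$ worse than optimal.

iv. The sequence $(\mathcal D_t,L_t)_{t\le T}$ is drawn before the interaction, from an arbitrary joint law.

We require neither a single optimal context nor finitely many context values.

### 5.1 Problem-Dependent Bounds

For $\Lambda>0$ and $g\in[\Delta,1/4]$, define

$$q_t(\Lambda,g)=\min\Big\{1,\ \frac{K\bar L_t}{\Lambda g^3}\Big\}.$$

Call $\Lambda$ *forced* if there are $g\in[\Delta,1/4]$ and a set $S$ of slots such that, with $q_t=q_t(\Lambda,g)$,

$$\sum_{t\in S}q_t\le\frac d{g^2}\qquad\text{and}\qquad g\sum_{t\in S}G_t(q_t)\ge\Lambda.\tag{4}$$

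Let $\mathcal V$ be the supremum of the forced values, or $0$ if there are none. It is random when the laws $F_t$ are random.

**Theorem 1.** *There is a universal constant $C$ such that, with probability at least $1-\delta$, TiltLin satisfies*

$$\tilde R(T)\le C\Big(\ell^5\,\mathcal V+\frac{\ell^3}{\Delta}\Big).$$

*Proof Sketch:* A potential argument bounds the regret between two resets by $O(\lambda\ell^2)$. Rule (2) minimizes $3U_t-B_t$ for each value of the load. In expectation it is therefore at least as good as a rule that knows $F_t$ and explores on its cheapest fraction $q_t$. This comparison shows that resets stop once $\lambda$ exceeds a constant times $\ell^2\mathcal V$. The full proof is in Appendix B.

**Theorem 2.** *Fix any laws $F_1,\dots,F_T$ on $[0,1]$, and let the loads be independent with these laws. There is a deterministic sequence of arm sets with the following property. Every policy, even one that knows the laws and the arm sets in advance, has*

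$$\mathbb E\tilde R(T)\ge2^{-14}\,\mathcal V$$

*for some $\theta_\star$ satisfying ii and iii, with standard Gaussian noise.*

**Theorem 3.** *For every $\Delta$ there are $d$ and $T$, polynomial in $1/\Delta$, and a family of instances with $K=2$ and $\mathcal V\le1$, such that every policy that is not told the laws has $\mathbb E\tilde R(T)\ge1/(192\Delta)$ on one of them.*

Both lower bounds are proved in Appendix C. Taking $\delta=1/T$ turns Theorem 1 into a bound in expectation.

**Remark 1.** Definition (4) has a simple reading. The norm constraint allows about $1/g^2$ hidden arms with advantage $g$. To keep its regret below $\Lambda$, the learner must find each of them before a load of about $\Lambda g$ has passed in its context. Testing a context takes about $K/g^2$ pulls, which gives the exploration rate $q_t$. That rate costs $gG_t(q_t)$, and the dimension limits the number of useful pulls to about $d/g^2$.

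The load thus acts in two opposite directions. The learner should explore more often where the load is *expected to be high*, and do so when it *turns out to be low*.

### 5.2 TiltLin under Binary-Valued Variation

The remaining results of this section are proved in Appendix D.

**Corollary 1.** *Suppose that in every slot the load is at most $\epsilon_0$ with conditional probability at least $\rho>0$. Then*

$$\mathcal V\le\max\Big\{\frac K{\rho\Delta^3},\ \frac{\min\{\epsilon_0d,\sqrt{\epsilon_0KT}\}}{\Delta}\Big\}.$$

**Remark 2.** This covers the binary model of Guo et al. [2019] when the loads are independent of the contexts. With $N$ context values, their bound contains a term of order $d^2N\log T/\Delta$ even when $\epsilon_0=0$. In that case the regret of TiltLin is $\tilde O(K/(\rho\Delta^3))$, with no dependence on $d$ or $N$.

### 5.3 TiltLin under Continuous Variation

Put $d_0=K/\Delta^2$ and $T_0=K/\Delta^4$.

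**Corollary 2.** *Suppose that $F_t=F$ for all $t$, with mean $\bar L>0$.*

*(a) If $d\le d_0$ and $T\ge d/\Delta^2$, then $\bar Ld/(2\Delta)\le\mathcal V\le\bar Ld/\Delta$, whatever $F$ is.*

*(b) If $d\ge d_0$, $T\ge T_0$ and $F(v)=v^\gamma$ with $\gamma>0$, then $\mathcal V$ is within a factor $2$ of*

$$\frac{K\bar L}{\Delta^3}\min\Big\{\Big(\frac d{d_0}\Big)^{\frac\gamma{1+\gamma}},\Big(\frac T{T_0}\Big)^{\frac\gamma{1+2\gamma}}\Big\}.$$

*For the constant load $\bar L$, the same holds with exponents $1$ and $1/2$.*

**Remark 3.** The dimension $d_0$ is a threshold. Below it, $\mathcal V$ depends on the load law only through its mean, up to a factor $2$. Above it, the lower tail of the load determines the exponents of both $d$ and $T$.

### 5.4 Regret of LinUCB and AdaLinUCB

**Proposition 1.** *(a) Let $d\ge d_0$ and $T\ge T_0$, and let the loads be i.i.d. with mean $\bar L$. Every policy that ignores the loads, including LinUCB, has worst-case expected regret $\Omega(\bar L\min\{d,\sqrt{KT}\}/\Delta)$.*

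*(b) Let the loads be i.i.d. and uniform on $\{0,1\}$. Run AdaLinUCB with thresholds $0$ and $1$ and any width parameter at least $1$. On an instance with $K=2$ and a single optimal context, its expected regret is at least $\frac\Delta8\min\{d-1,\lfloor(T-1)/2\rfloor\}$.*

On the instance in (b), TiltLin has regret $\tilde O(\Delta^{-3})$ by Corollary 1.

### 5.5 Discussions on Predictable Loads

A slot whose load is predictably zero has $q_t=0$ and drops out of (4). Suppose that the loads are a fixed binary sequence with $T_1\ge T_0$ ones, and that $d\ge d_0$. Corollary 2(b) then gives $\mathcal V\asymp\min\{d,\sqrt{KT_1}\}/\Delta$, however many free slots there are. Predictable free slots have no worst-case value because they can carry irrelevant contexts. Under Corollary 1, every context has a chance of arriving in a cheap slot.

## 6 Conclusions

Up to logarithms, the minimax regret of opportunistic linear contextual bandits is determined by the Lorenz curves of the conditional load laws. Not knowing these laws costs an additive term of order $1/\Delta$. In high dimension, unpredictable variation of the load reduces regret by polynomial factors.

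TiltLin needs $\Delta$ and $T$, and it integrates against distributions that need not be log-concave. Its power of $\log T$ is higher than in the bound for AdaLinUCB, which remains smaller for fixed $d$ and $N$ as $T\to\infty$. Sharp logarithms and efficient algorithms are left open.

## A Preparatory Results for Analysis

We have $\ell>11$, $\sum_{g\in\mathcal G}g<1/2$ and $\max\mathcal G>1/8$. The number of layers and $|\mathcal G|+1$ are both at most $\min\{\ell,1/\Delta\}$. We use four standard facts.

- **Ville's inequality.** A nonnegative supermartingale that starts at $1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.
- **Donsker–Varadhan.** For bounded $s$ and distributions $\pi,\nu$, we have $\log\pi[e^s]\ge\nu[s]-\mathrm{KL}(\nu\|\pi)$.
- **Elliptical potential** [Abbasi-Yadkori et al., 2011, Lemma 11]. If $\|y_j\|_2\le1$ and $V_j=I_d+\sum_{k<j}y_ky_k^\top$, then $\sum_{j\le T}\|y_j\|_{V_j^{-1}}^2\le2d\log(1+T/d)$. This is at most $d\ell$.
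- **Change of measure** [Lattimore and Szepesvári, 2020, Lemma 15.1, with Pinsker's inequality]. Suppose two instances with standard Gaussian noise differ only in the mean of one arm, by $2g$. If that arm is pulled $n$ times in expectation under the first instance, the laws of the history are within total variation $g\sqrt n$.

**Lemma 1.** *Let $L\in[0,1]$ have law $F$ and generalized Lorenz curve $G$. Then $G(q)$ is the minimum of $\mathbb E[L\varphi]$ over $[0,1]$-valued random variables $\varphi$ with mean $q$, and a function of $L$ attains it. Moreover, $G(q)/q$ is nondecreasing and at most $\mathbb EL$.*

*Proof.* For $q>0$ let $v=F^{-1}(q)$. Let $\varphi^*$ equal $1$ on $\{L<v\}$, equal $0$ on $\{L>v\}$, and take on $\{L=v\}$ a value that makes its mean $q$. Then $\mathbb E[L\varphi^*]=G(q)$. Taking expectations in $(L-v)(\varphi-\varphi^*)\ge0$ gives minimality. The last claim holds because $F^{-1}$ is nondecreasing. ∎

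**Lemma 2.** *If $\Lambda>\mathcal V$, $g\in[\Delta,1/4]$ and $q_t=q_t(\Lambda,g)$, then*

$$\sum_{t=1}^T\Big(gG_t(q_t)-\frac{2\Lambda g^2}dq_t\Big)_+\le\Lambda .$$

*Proof.* Let $S$ index the positive terms. If $\sum_Sq_t\le d/g^2$, then $g\sum_SG_t(q_t)<\Lambda$ because $\Lambda$ is not forced, and the claim follows.

Otherwise, since $q_t\le1\le d/(2g^2)$, some $S'\subseteq S$ has $d/(2g^2)\le\sum_{S'}q_t\le d/g^2$. Positivity of its terms gives $g\sum_{S'}G_t(q_t)\ge\Lambda$. So $\Lambda$ is forced, a contradiction. ∎

**Lemma 3.** *(a) Except with probability $2KT\Delta^{-1}e^{-\ell}$, throughout Algorithm 1 the set $\mathcal A$ contains an optimal arm and $\mu(x)\in J$ for all $x\in\mathcal A$.*

*(b) Layer $i$ makes at most $320\,d\ell^2/w_i^2$ probes.*

*Proof.* (a) Given the arm sets and loads, generate independent tables of rewards indexed by slot and arm. Use one table for the probes of each layer and one more for all other pulls. This does not change the law of the interaction.

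Fix $i$ and condition on everything except the probe table of layer $i$. That table enters the algorithm only through $b_i$. The vector $b_i$ is used only in slots that pass beyond layer $i$, and such slots change nothing in layers $0,\dots,i$. By induction on $t$, the times and vectors of the probes of layer $i$ are determined by the conditioning.

For $x\in\mathcal D_t$, summing over the earlier probes of layer $i$,

$$x^\top A_i^{-1}b_i-\mu(x)=-x^\top A_i^{-1}\theta_\star+\sum_\tau x^\top A_i^{-1}x_\tau\,\eta_\tau .$$

The first term is at most $\|x\|_{A_i^{-1}}$ in absolute value. The second is sub-Gaussian with variance proxy at most $\|x\|^2_{A_i^{-1}}$. The error therefore exceeds $\alpha\|x\|_{A_i^{-1}}$ with probability at most $2e^{-\ell}$.

After a union bound over slots, arms and layers, every estimate used in step 2 is accurate to $w_i/8$. An optimal arm then survives each elimination, and the means of all surviving arms lie in the new interval $J$.

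(b) Each probe has $\|x^\dagger\|^2_{A_i^{-1}}>w_i^2/(64\alpha^2)$, and $\alpha^2\le5\ell$. Apply the elliptical potential bound. ∎

## B Proof for Theorem 1

An *epoch* is the set of slots that one layer handles at one price $\lambda$. Let $\mathbb E_t$ denote expectation given $\mathcal D_t$ and the history before slot $t$. Under it, $L_t$ has law $F_t$ by assumptions i and iv. The layer, the epoch, $x^\dagger$, the functions $m,h,z_g$ and the bonuses of all options are determined before $L_t$ is seen. In a layer of range $w$, the interval $J$ has length at most $w$.

Put $\phi_t=\mathbb E_t[3U_t-B_t]$ and $\nu_g=N(\theta_\star,\sigma_g^2I_d)$. Then $\mathrm{KL}(\nu_g\|N(0,\sigma_g^2I_d))\le256\ell/g^2$.

### B.1 The Good Event

We require Lemma 3(a), the bound $|\eta_t|\le\sqrt{2\ell}$ for all $t$, and two inequalities in every epoch.

First, for each scale $g$, put $\xi_t=\kappa g\,\nu_g[u_g(\cdot,x_t)]$ on the ordinary pulls of the epoch and $\xi_t=0$ elsewhere. Then $\exp(-\sum\xi_t\eta_t-\frac12\sum\xi_t^2)$ is a supermartingale. Except with probability $e^{-\ell}$,

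$$\sum_t\xi_t\eta_t\ge-\tfrac12\sum_t\xi_t^2-\ell.\tag{5}$$

Second, $U_t\le3$, $\lambda\ge8$ and $B_t\le\lambda/2$. For $a,b\in[0,1/2]$,

$$e^{a-b}\le1+a-b+a^2+b^2\le1+\tfrac12(3a-b).$$

Hence $\mathbb E_te^{(U_t-B_t)/\lambda}\le e^{\phi_t/(2\lambda)}$. By Ville's inequality, except with probability $e^{-\ell}$, the counter satisfies throughout the epoch

$$X\le\tfrac12\sum\phi_t+\lambda\ell,\tag{6}$$

where the sum is over the slots of the epoch so far.

A layer has at most $T$ nonempty epochs. The total failure probability is therefore at most $5KT\Delta^{-2}e^{-\ell}\le\delta$. We call the complement the *good event*.

### B.2 Regret Within an Epoch

**Lemma 4.** *On the good event, an epoch with price $\lambda$ has regret at most $2^{14}\lambda\ell^2$.*

*Proof.* All sums over $t$ run over the epoch. Let $Z_g$ be the integral of $e^{s_g}$ against $N(0,\sigma_g^2I_d)$. Define the potential $\Phi=\lambda\sum_gg^2\log Z_g$, which starts at zero.

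*Step 1: upper bound on $\Phi$.* Write (3) as $Y_1+Y_2$ and abbreviate $u=u_g(\theta,x_t)$. Since $\lambda g\ge2$, we have $0\le Y_1\le1/2$. Since $|r_t-m(x_t)|\le2+\sqrt{2\ell}$ and $(3+\sqrt{2\ell})^2\le6\ell$,

$$2Y_2^2\le12\ell\kappa^2g^2|u|\le\kappa g^2|u|/64 .$$

In particular $|Y_1+Y_2|\le1$. Use $e^y\le1+y+y^2$ and $(Y_1+Y_2)^2\le Y_1+2Y_2^2$ to get

$$e^{Y_1+Y_2}\le1+2Y_1+\mathbb 1\{\text{ordinary}\}\Big(\kappa g\,u\,(r_t-m(x_t))-\frac{\kappa g^2}{64}|u|\Big).$$

Integrate against $\pi_g$, apply $\log(1+v)\le v$, multiply by $\lambda g^2$ and sum over $g$. The terms containing $r_t$ cancel by (1). So $\Phi$ increases by at most $U_t-L_th(x_t)-B_t\mathbb 1\{\text{ordinary}\}$.

The counter never exceeds $2\lambda\ell+3$. By Lemma 3(b), the probe bonuses add up to at most $80\lambda\ell^2$. At the end of the epoch, before the reset, we therefore have

$$\Phi+\sum_tL_th(x_t)\le81\lambda\ell^2.\tag{7}$$

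*Step 2: lower bound on $\Phi$.* In a given slot, call $\theta$ *$g$-accurate* if $|\langle\theta-\theta_\star,x\rangle|\le g/16$ for all $x\in\mathcal A$. This fails with $\nu_g$-probability at most $2Ke^{-\ell}\le1/T$.

Put $e(x)=\mu(x)-m(x)$. Because $\mu(x)\in J$, a $g$-accurate $\theta$ has $|f(\theta,x)-\mu(x)|\le g/16$. By the definition of $\psi$, it satisfies

$$u_g(\theta,x)\,e(x)\ge\frac g{16}|u_g(\theta,x)|,\qquad\text{and}\qquad |u_g(\theta,x)|=1\ \text{ if }\ |e(x)|\ge\frac g4.\tag{8}$$

For every other $\theta$ we have $u_ge\ge-2\ge\frac g{16}|u_g|-3$. On an ordinary pull it follows that

$$\nu_g[Y_2]\ge\frac{\kappa g^2}{32}\nu_g[|u|]-\frac1T+\xi_t\eta_t .$$

Also $\frac12\xi_t^2\le\frac{\kappa g^2}{32}\nu_g[|u|]$. Summing and applying (5) gives

$$\nu_g[s_g]\ge\sum_t\frac{L_t\nu_g[z_g]}{\lambda g}-\ell-1.$$

Apply Donsker–Varadhan, multiply by $\lambda g^2$ and sum over the scales. This yields

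$$\sum_tL_t\sum_gg\,\nu_g[z_g]\le\Phi+257\lambda\ell^2.\tag{9}$$

*Step 3: the regret of one slot.* We claim that

$$R_t\le2h(x_t)+32\sum_gg\,\nu_g[z_g].\tag{10}$$

Suppose that $R_t>2h(x_t)$, so $R_t\ge\Delta$. Let $x^\star\in\mathcal A$ be optimal, and put

$$y=e(x^\star)-e(x_t)=R_t+h(x^\star)-h(x_t)\ge R_t/2+h(x^\star).$$

Let $g$ be the largest scale not exceeding $2y$. Each of $R_t$, $h(x_t)$ and $h(x^\star)$ is at most $\min\{2y,2\}$. This minimum is at most $16g$, because either $2y<2g$ or $g=\max\mathcal G>1/8$.

One of the arms $x^\star,x_t$ has $|e|\ge y/2\ge g/4$. By (8), $z_g=1$ for every $g$-accurate $\theta$. Hence $\nu_g[z_g]\ge1/2$ and $R_t\le16g\le32g\,\nu_g[z_g]$, which proves (10).

By (7), (9) and (10), the regret of the epoch is at most $32(81+257)\lambda\ell^2\le2^{14}\lambda\ell^2$. ∎

### B.3 Comparison with a Rule That Knows the Load Law

The next lemma does not use the good event.

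**Lemma 5.** *Consider a slot handled at price $\lambda$. Put $\Lambda=\lambda/(2^{20}\ell^2)$ and $q_{t,g}=q_t(\Lambda,g)$. Then*

$$\phi_t\le12\ell\sum_{g\in\mathcal G}\Big(gG_t(q_{t,g})-\frac{2\Lambda g^2}dq_{t,g}\Big)_+ .$$

*Proof.* For each value of $L_t$, rule (2) minimizes $3U_t-B_t$ over the options. Any randomized rule therefore gives an upper bound on $\phi_t$.

Let $g$ maximize $g\,\pi_g[z_g]$, and put $\zeta=\pi_g[z_g]\le1$. Then

$$3U_t\le3L_th(x_t)+6\ell g\zeta L_t.$$

Let $x^0$ be an arm with $h(x^0)=0$. If $\zeta=0$, an ordinary pull of $x^0$ shows that $\phi_t\le0$.

Suppose that $\zeta>0$. Some arm $x'$ has $h(x')\le16g$ and $\pi_g[|u_g(\cdot,x')|]\ge\zeta/K$. Since $u_g$ is not identically zero and $f,m\in J$, we have $w>g/8$. The number $p=g^2/(128w^2)$ therefore satisfies $p<1/2$ and $pw<g/16$.

Define an *exploration* as a probe with probability $p$ and an ordinary pull of $x'$ otherwise. As $h(x^\dagger)\le w$, the mean of $h$ in an exploration is at most $17g$. The mean bonus is at least

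$$\frac{\kappa\lambda g^4\zeta}{128K}+\frac{\lambda g^2}{512d}\ \ge\ \frac{8\ell\Lambda g^4\zeta}K+\frac{24\ell\Lambda g^2}d .$$

Put $q=q_{t,g}$ and take the minimizer $\varphi^*$ of Lemma 1 for $F_t$ and $q$. Explore with probability $\varphi^*(L_t)$, and make an ordinary pull of $x^0$ otherwise. This gives

$$\phi_t\le6\ell g\zeta\bar L_t-\frac{8\ell\Lambda g^4\zeta}Kq+51gG_t(q)-\frac{24\ell\Lambda g^2}dq .$$

If $q<1$, the second term equals $-8\ell g\zeta\bar L_t$ and outweighs the first. If $q=1$, the first term is at most $6\ell gG_t(q)$. Since $6\ell+51\le12\ell$, the lemma follows. ∎

### B.4 Combining the Bounds

Work on the good event, and consider an epoch with $\lambda>2^{20}\ell^2\mathcal V$. By Lemmas 5 and 2, every partial sum of the $\phi_t$ in this epoch is at most $12\ell^2\Lambda\le\lambda$. By (6), $X\le\lambda/2+\lambda\ell<2\lambda\ell$ throughout, so no reset occurs.

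The prices used by one layer therefore add up to at most $2\max\{2/\Delta,\,2^{21}\ell^2\mathcal V\}$. Slots that reach step 3 of Algorithm 1 have no regret, by Lemma 3(a) and assumption iii. Summing Lemma 4 over the epochs of at most $\ell$ layers proves the theorem. ∎

## C Proofs for Theorems 2 and 3

### C.1 Blocks

Fix $g\in[\Delta,1/4]$ and put $k=\min\{K,d\}-1$. Let $e_0,\dots,e_{d-1}$ be the standard basis.

A *block* is a set of slots together with $k$ coordinates $j\ne0$ that no other block uses. In these slots the arms are the zero vector and the $k$ *risky* arms $(e_0+e_j)/\sqrt2$. Slots outside all blocks offer only the zero vector.

Coordinate $0$ of $\theta_\star$ is $-\sqrt2g$. Every other coordinate is either $0$ or *raised* to $2\sqrt2g$. A risky arm has mean $g$ if its coordinate is raised, and mean $-g$ otherwise. Assumptions ii and iii hold if the number of raised coordinates is at most

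$$s=\Big\lfloor\frac1{8g^2}-\frac14\Big\rfloor\ge\max\Big\{1,\frac1{24g^2}\Big\}.$$

The noise is standard Gaussian and the loads are independent.

**Lemma 6.** *Fix a block $H$ and all coordinates outside it, and put $W=\sum_{t\in H}\bar L_t$. Let $R^0$ be the expected regret in $H$ when none of its coordinates is raised, and let $n$ be the expected number of risky pulls in $H$ in that case. Let $R^1$ be the expected regret in $H$ when one of its coordinates, chosen uniformly, is raised. If $n\le k/(4g^2)$, then $R^0+R^1\ge gW/2$.*

*Proof.* Let $\mathbb P_0$ be the law with no coordinate of $H$ raised, and $\mathbb P_j$ the law with $j$ raised. Let $v_j$ be their total variation distance. By change of measure and Jensen's inequality, $\frac1k\sum_jv_j\le g\sqrt{n/k}\le1/2$.

Let $Y_j$ be the total load of the slots in which risky arm $j$ is pulled. Given the history before a slot $t\in H$, the expected contribution of that slot to $Y_j$ lies in $[0,\bar L_t]$. It is the same function of the history under both laws. Hence $\mathbb E_jY_j\le\mathbb E_0Y_j+Wv_j$.

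Under $\mathbb P_j$ the expected regret in $H$ is at least $g(W-\mathbb E_jY_j)$, while $R^0=g\sum_j\mathbb E_0Y_j$. Averaging over $j$ gives $R^1\ge gW/2-R^0/k$. ∎

### C.2 Proof of Theorem 2

Assume $\mathcal V>0$, and take a forced $\Lambda\ge\mathcal V/2$ with witnesses $g$ and $S$. Discard the slots with $q_t=0$. Put

$$\tau_t=G_t(q_t)/q_t,\qquad M=k/(8g^2)\ge2.$$

The *mass* of a set of slots is the sum of its $q_t$. List $S$ in nonincreasing order of $\tau_t$. Cut the list greedily into consecutive sets $H_1,\dots,H_r$ of mass at most $M$. All but the last have mass at least $M/2$.

**Case 1: $g\sum_{H_1}G_t(q_t)\ge\Lambda/2$.** A slot with $q_t<1$ has $G_t(q_t)\le\bar L_t=q_t\Lambda g^3/K$. Such slots contribute at most $M\Lambda g^4/K\le\Lambda/128$. The slots of $H_1$ with $q_t=1$ therefore satisfy $g\sum\bar L_t\ge\Lambda/3$, and there are at most $M$ of them. Use them as the only block. Lemma 6 gives $\max\{R^0,R^1\}\ge\Lambda/12$.

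**Case 2: otherwise.** Put $c_j=gM\min_{t\in H_j}\tau_t$. This sequence is nonincreasing, and $c_j\ge g\sum_{H_{j+1}}G_t(q_t)$. Hence $\sum_{j<r}c_j\ge\Lambda/2$.

The dimension allows $r_0=\lfloor(d-1)/k\rfloor\ge d/(2k)$ blocks. By (4),

$$r-1\le\frac{2d}{g^2M}=\frac{16d}k\le32r_0.$$

Use the first $\min\{r-1,r_0\}$ sets as blocks. Their values $c_j$ add up to at least $\Lambda/64$, so we can choose $a_j\in[0,c_j]$ with $\sum_ja_j=\Lambda/64$.

Put $W_j=\sum_{H_j}\bar L_t$ and $\omega_j=a_j/(64gW_j)$. Since $gW_j\ge g\sum_{H_j}G_t(q_t)\ge c_j/2$, we have $\omega_j\le1/32$.

*Each block is costly.* For any values of the coordinates outside block $j$, we claim that

$$\tfrac12R^0+\omega_jR^1\ge a_j/128.\tag{11}$$

If $n\le2M$, this follows from Lemma 6. Otherwise, let $p_t$ be the probability of a risky pull in slot $t$ when no coordinate of the block is raised. Lemma 1 gives $G_t(p)\ge\tau_t(p-q_t)_+$ for all $p$, and

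$$R^0\ge g\sum_{t\in H_j}G_t(p_t)\ge g\Big(\min_{H_j}\tau_t\Big)(n-M)\ge c_j .$$

This also implies (11).

*The blocks fit the norm constraint.* If there are at least two blocks, then $k<d-1$, so $k=K-1\ge K/2$. Since $\bar L_t\ge q_t\Lambda g^3/K$, we get $gW_j\ge M\Lambda g^4/(2K)\ge\Lambda g^2/32$. Thus

$$\sum_j\omega_j\le\frac1{128g^2}\le\frac s4.$$

Pack the blocks greedily into groups in which the weights $\omega_j$ total at most $1/2$. Every group but the last has weight above $1/4$, so there are at most $s$ groups. The same is true if there is only one block.

*The prior.* Independently in each group, select block $j$ with probability $\omega_j$, and select no block with the remaining probability, which is at least $1/2$. Raise one uniformly chosen coordinate in each selected block. At most $s$ coordinates are raised.

Conditioning on the other groups and applying (11), the expected regret in block $j$ is at least $a_j/128$. The total is at least $2^{-13}\Lambda\ge2^{-14}\mathcal V$, and some $\theta_\star$ in the support of the prior has at least this regret. ∎

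### C.3 Proof of Theorem 3

Take $K=2$ and $g=\Delta$, and put

$$n=\lceil8/\Delta^3\rceil,\qquad N=\lceil64sn/\Delta^2\rceil,\qquad \epsilon=4/N.$$

Use $s$ groups of $N$ blocks, each with $n$ consecutive slots. Thus $T=sNn$ and $d=sN+1$.

In an instance of the family, each group has at most one *special* block. There the risky arm has mean $\Delta$ or $-\Delta$, and each load is independently $1$ with probability $1/n$ and $\epsilon$ otherwise. In all other blocks the load is $\epsilon$ and the risky mean is $-\Delta$.

*The value is small.* Let $\Lambda\ge1$, and consider any scale in $[\Delta,1/4]$. A special slot has $\bar L_t\le2/n$, so $q_t\le1/2$ and $G_t(q_t)\le\epsilon$. Any other slot contributes at most $2\epsilon^2/\Delta^2$ to the left side of the second inequality in (4). That side is therefore at most

$$sn\epsilon+\frac{2T\epsilon^2}{\Delta^2}\le\frac{\Delta^2}{16}+\frac12<1.$$

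So $\Lambda$ is not forced, and $\mathcal V\le1$.

*The regret is large.* We may assume that the policy has expected regret below $1/\Delta$ on every instance of the family. Independently in each group, choose a uniform special block and a uniform sign.

Fix a group and condition on the choices in the other groups. Let $\mathbb P_0$ be the instance in which this group has no special block. Let $n_j$ be the expected number of risky pulls in its block $j$ under $\mathbb P_0$. Then $\epsilon\Delta\sum_jn_j<1/\Delta$, so the average of the $n_j$ is below $1/(4\Delta^2)$.

Condition on block $j$ being special and on its first unit load arriving in slot $t$. With the negative sign, the history before $t$ has the same law as under $\mathbb P_0$. With the positive sign, its law is within total variation $\Delta\sqrt{n_j}$ of that. The policy therefore pulls the wrong arm in slot $t$ with probability at least $(1-\Delta\sqrt{n_j})/2$. The average of this over $j$ is at least $1/4$.

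A unit load occurs with probability at least $1/2$, independently of $j$ and the sign. Each group thus contributes at least $\Delta/8$, and $s\Delta/8\ge1/(192\Delta)$. ∎

## D Proofs for the Special Cases

**Proof of Corollary 1.** Let $\Lambda\ge K/(\rho\Delta^3)$ be forced. Then $q_t\le\rho$, so $G_t(q_t)\le\epsilon_0q_t$. By (4),

$$\Lambda\le g\epsilon_0\min\Big\{\frac d{g^2},\ \frac{KT}{\Lambda g^3}\Big\}.$$

Since $g\ge\Delta$, this gives both $\Lambda\le\epsilon_0d/\Delta$ and $\Lambda\le\sqrt{\epsilon_0KT}/\Delta$. ∎

**Proof of Corollary 2.** (a) By Lemma 1 and (4), a forced value is at most $g\bar L\sum_Sq_t\le\bar Ld/\Delta$. Conversely, take $\Lambda=\bar Ld/(2\Delta)$, $g=\Delta$ and $|S|=\lfloor d/\Delta^2\rfloor$. Then $q_t=1$ and (4) holds.

(b) We have $G(q)=\bar Lq^{1+a}$, where $a=1/\gamma$, or $a=0$ for a constant load. Put

$$v_*=\min\{(d/d_0)^{1/(1+a)},(T/T_0)^{1/(2+a)}\}\ge1.$$

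Suppose that $\Lambda=vK\bar L/\Delta^3$ is forced, with $v\ge1$. Then $q=\Delta^3/(vg^3)$, and (4) implies

$$\Lambda\le\min\{gT\bar Lq^{1+a},\ d\bar Lq^a/g\}.$$

Both terms are largest at $g=\Delta$, where the inequality reads $v\le v_*$.

Conversely, take $\Lambda=v_*K\bar L/(2\Delta^3)$ and $g=\Delta$, so that $q\ge1/v_*$. With $|S|=\min\{T,\lfloor d/(q\Delta^2)\rfloor\}$, the first condition in (4) holds. The second holds because

$$\Delta|S|G(q)\ge\bar L\min\Big\{\Delta Tv_*^{-1-a},\ \frac d{2\Delta}v_*^{-a}\Big\}\ge\Lambda.\qquad∎$$

**Proof of Proposition 1.** (a) On deterministic arm sets, a policy that ignores the loads has the same expected regret as under the constant load $\bar L$. Apply Theorem 2 and Corollary 2(b).

(b) With width parameter $\alpha'$, AdaLinUCB maximizes

$$x^\top A^{-1}b+\alpha'\sqrt{1-L_t}\,\|x\|_{A^{-1}},$$

where $A=I_d+\sum_{\tau<t}x_\tau x_\tau^\top$ and $b=\sum_{\tau<t}r_\tau x_\tau$.

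Let $\theta_\star=\Delta e_0$. Arm $e_0$ is noiseless, and each other basis vector pays $\pm1$ with equal probability. The first slot offers only $e_0$. Then, for each $1\le j\le\min\{d-1,\lfloor(T-1)/2\rfloor\}$, two consecutive slots offer $\{e_0,e_j\}$. Any remaining slots offer only $e_0$.

With probability $1/4$, the loads of pair $j$ are $0$ and then $1$. In its first slot, $e_j$ has index $\alpha'$, while $e_0$ has index at most $1/4+\alpha'/\sqrt2<\alpha'$. So $e_j$ is pulled. With probability $1/2$ its estimate becomes $1/2$, which exceeds that of $e_0$. It is then pulled again at load $1$ and costs $\Delta$. Each pair therefore contributes at least $\Delta/8$. ∎
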